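\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\gmm}{\textsc{gmm}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Price of Near-Sequential Accuracy in\\ Two-Round Coreset Algorithms for $k$-center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-round coreset algorithm for $k$-center, $n$ points are split arbitrarily among $\ell$ workers, each worker sends a summary, and a coordinator picks the centers. Ceccarello, Pietracaprina and Pucci showed that $k(4/\eps)^D$ points per worker give ratio $2+\eps$ in polynomial time, where $D$ is the doubling dimension. No counting argument can justify this dependence on $\eps$, since with exponential time $k4^D$ points give ratio $2$.

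We prove that the dependence is nevertheless necessary. In the distance-oracle model, for $D\ge 8$, $0<\eps<1$ and $k,\ell\ge n^{\Omega(1)}$, the optimal number of points per worker for ratio $2+\eps$ in polynomial time is $\Theta(\min\{n/\ell,\,k2^{D\lceil\log_2(2/\eps)\rceil}\})$, unless $\mathrm{NP}=\mathrm{RP}$. The hidden constants are absolute, so even the base $4$ cannot be lowered. We also determine the optimal size for unbounded time, unconditionally.

Coordinates change the answer. In every fixed finite-dimensional normed space, we use shared randomness to obtain ratio $2+\eps$ from $O(k)$ expected points per worker, independently of $\eps$, in time $2^{\mathrm{poly}(1/\eps)}\mathrm{poly}(n)$. We exhibit an $18$-dimensional normed space in which such a running time is necessary at this size under the randomized Exponential Time Hypothesis, and in which ratio $2$ in polynomial time takes $n^{1-o(1)}$ bits of communication for $k\ge n^{\Omega(1)}$ and $\ell\ge8$, unless $\mathrm{NP}=\mathrm{RP}$.
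\end{abstract}

\section{Introduction}

Clustering a dataset that is spread over many machines requires saving both time and communication. The two resources are usually studied apart: NP-hardness limits the accuracy of fast algorithms, and information theory limits the accuracy of small summaries. This paper is about a basic clustering task whose true limit appears only when the two are considered together.

The task is \emph{$k$-center}. The input is a collection $S$ of $n$ points of a metric space, and we must choose $k$ of them as centers so as to minimize the largest distance from an input point to its nearest center. Ratio $2$ is achievable in polynomial time \cite{Gon85}, and any smaller constant ratio is NP-hard, even in the plane with the $\ell_1$ norm \cite{FG88}.

A standard way to solve large instances is to partition $S$ among $\ell$ workers, extract a small \emph{coreset} from each part, and run a sequential algorithm on the union of the coresets \cite{IMMM14}. This takes two MapReduce rounds. Ceccarello, Pietracaprina and Pucci \cite{CPP19} showed that, in doubling dimension $D$, coresets of $k(4/\eps)^D$ points yield ratio $2+\eps$ for every partition. Their size bound diverges as the ratio approaches the sequential one. Yet coresets of only $k4^D$ points already determine a $2$-approximation, which exhaustive search will find. It is thus natural to hope that a better second round could remove the dependence on $\eps$. We determine when this is possible.

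\subsection{Related work}

Malkomes et al.\ \cite{MKC15} obtained ratio $4$ in general metrics with $k$ points per worker. Besides \cite{CPP19}, larger coresets for doubling metrics were studied by Aghamolaei and Ghodsi \cite{AG19}. They get ratio $2+\eps$ in polynomial time and $1+\eps$ by exhaustive search, and they observe that coresets which cover the input with small balls must be exponentially large. De Berg, Biabani and Monemizadeh \cite{BBM23} improved the bounds of \cite{CPP19} for the problem with $z$ outliers. They also proved that a deterministic streaming algorithm maintaining a $(1\pm\eps)$-coreset in $\R^d$, for constant $d$, needs $\Omega(k/\eps^d+z)$ space.

These lower bounds concern particular kinds of summaries, and do not apply to an algorithm that only has to return a $(2+\eps)$-approximate solution. For that task, the best bound we know of is $\Omega(\ell k)$ bits, by Chen et al.\ \cite{CSWZ16}, which involves neither $\eps$ nor $D$. For $k$-means, Prabhu, Schwiegelshohn and Shyam \cite{PSS26} recently showed that preserving only approximation guarantees does allow smaller summaries.

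Other models avoid the factor $(1/\eps)^D$. In general metrics, ratio $2+\eps$ is achievable with further rounds of communication \cite{IM15,HZ23}, or in one pass over a stream with $O((k/\eps)\log(1/\eps))$ stored points \cite{MK08,Guha09}. Tradeoffs between communication and running time were exhibited by Harsha et al.\ \cite{HIK07}, for problems designed for that purpose.

\subsection{Our contribution}

We study two-round algorithms that must work for every partition of the input into equal parts. They may be randomized, and need not build coresets in any prescribed way. Our first two results are in the distance-oracle model, for integers $D\ge8$. Their hidden constants are absolute, and the sizes are capped at $n/\ell$, the size of a worker's input.

\begin{itemize}
\item For $0<\eps<1$ and $k,\ell\ge n^{\Omega(1)}$, ratio $2+\eps$ in polynomial time takes $\Theta(k2^{D\lceil\log_2(2/\eps)\rceil})$ points per worker, and ratio $2$ takes a constant fraction of the input, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:poly}).
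\item For $0<\eps<2$ and $k,\ell$ above an absolute constant, ratio $1+\eps$ in unbounded time takes $\Theta(k2^{D\lceil\log_2(4/\eps)\rceil})$ points per worker (Theorem~\ref{thm:unbounded}).
\end{itemize}
The two tradeoffs are shown below. Improving any entry, however slightly, multiplies the required size by $\Omega(2^D)$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
points per worker & $k2^D$ & $k4^D$ & $k8^D$ & $k16^D$ & $k2^{jD}$\\
\midrule
ratio in polynomial time & $3$ & $5/2$ & $9/4$ & $17/8$ & $2+2^{1-j}$\\
ratio in unbounded time & $3$ & $2$ & $3/2$ & $5/4$ & $1+2^{2-j}$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds are those of \cite{CPP19,AG19} with the constants tracked, and our contribution is the lower bounds. When $\eps$ is just below a power of two, $2^{\lceil\log_2(2/\eps)\rceil}$ is arbitrarily close to $4/\eps$. Hence the base $4$ in the bound $k(4/\eps)^D$ of \cite{CPP19} is optimal. Some growth condition on $k$ is needed in the first result, since exhaustive search is polynomial for constant $k$.

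The idea behind that result is as follows. On a hard instance of optimal radius $1$, an efficient coordinator must leave many regions at distance $2$ from its centers. We displace a few random points outwards by slightly more than $\eps$, in a way that their workers cannot detect. The optimum absorbs them with a few spare centers, too few to make the instance easy. Unless the coordinator receives a constant fraction of the points that could have been displaced, one of its distant regions contains a displaced point.

Our other two results concern points given by coordinates, which let the workers agree on where fine resolution is needed.
\begin{itemize}
\item In a fixed $d$-dimensional normed space, for every integer $\sigma\ge1$, shared randomness gives ratio $2+\eps$ with $O(k+k\eps^{-d}/\sigma)$ expected points per worker, in time $2^{O(\sigma^d)}\mathrm{poly}(n/\eps)$ (Theorem~\ref{thm:alg}). In particular, $O(k)$ points suffice in time $2^{O(\eps^{-d^2})}\mathrm{poly}(n)$.
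\item For each fixed $h\ge2$ there is a normed space of dimension $d=8h+2$ in which the following holds for arbitrary messages (Theorem~\ref{thm:normed}). For $k\ge n^{\Omega(1)}$, $\ell\ge8$ and $0\le\eps<1/12$, polynomial time requires $k^{-o(1)}\min\{n,\ell k\eps^{-(h-1)/2}\}$ bits in total, unless $\mathrm{NP}=\mathrm{RP}$. Moreover, with $O(k\log n)$ bits per worker, the dependence of the time on $\eps$ must be $2^{\eps^{-\Omega(d)}}$ under the randomized Exponential Time Hypothesis.
\end{itemize}

\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and models. Section~\ref{sec:doubling} treats doubling metrics, Section~\ref{sec:normed} treats normed spaces, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

An input $S$ is a list of $n$ points, some of which may coincide. The \emph{radius} of $X\subseteq S$ is $\max_{s\in S}\dist(s,X)$, and $r^*$ is the smallest radius of a set of at most $k$ input points. We say that $S$ has \emph{doubling dimension at most $D$} if each ball of $S$, of any radius $r$, is covered by $2^D$ balls of radius $r/2$ centered in $S$. Logarithms are binary.

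Gonzalez's algorithm \gmm{} starts from any point and repeatedly adds a point farthest from those already chosen. We use its standard guarantee \cite{Gon85,CPP19}.

\begin{lemma}\label{lem:gmm}
If $X$ is covered by $t$ balls of radius $r$, centered anywhere, then every point of $X$ is within $2r$ of the first $t$ points chosen by \gmm{} on $X$.
\end{lemma}
\begin{proof}
Otherwise the first $t+1$ chosen points are pairwise more than $2r$ apart, although two of them share a ball.
\end{proof}

A \emph{grid graph} is a finite subset of $\Z^2$ in which points at $\ell_1$-distance $1$ are adjacent. Let $\dom(G)$ be the minimum size of a dominating set of $G$. Given a grid graph $G$ with $m$ vertices and an integer $\kappa\le m$, deciding whether $\dom(G)\le\kappa$ is NP-complete \cite{CCJ90}. We call this problem \emph{grid domination}. We may assume that $m$ is large and, after shortening runs of empty rows and columns, that all coordinates are $O(m)$.

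Our reductions use a grid graph $H$ made of $R$ mutually nonadjacent copies of $G$, for an even $R$, and $t\ge0$ isolated vertices. For $Y\subseteq V(H)$, let $U(Y)$ be the set of vertices at $\ell_1$-distance at least $2$ from all of $Y$. We call $Y$ a \emph{certificate} if
\[
|Y|\le R\kappa+t+R/2 \qquad\text{and}\qquad |U(Y)|<R/2 .
\]

\begin{lemma}\label{lem:cert}
If a certificate exists, then $\dom(G)\le\kappa$.
\end{lemma}
\begin{proof}
The set $Y\cup U(Y)$ dominates $H$, so $R\dom(G)+t<R(\kappa+1)+t$.
\end{proof}

\subsection{Computational frameworks}

In a \emph{protocol}, each of $\ell$ workers holds $n/\ell$ points, with their identifiers, and sends one message to a coordinator. The coordinator outputs the identifiers of at most $k$ input points, which need not be points it has received. All parties know the parameters and share random coins. The protocol has \emph{ratio} $\alpha$ if, for every admissible input and every partition, the output has radius at most $\alpha r^*$ with probability at least $2/3$. Running time refers to all parties, which are uniform algorithms. We assume throughout that $\ell$ divides $n$ and that $n\ge4\ell k$.

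In an \emph{oracle protocol}, the admissible inputs are those of doubling dimension at most $D$. A worker knows all distances among its own points. It sends some of these points, together with an arbitrary string that is free of charge. The coordinator learns the strings and all distances among the points sent. The \emph{size} is the expected total number of points sent, on the worst input. This is the two-round analogue of the usual model for metric streaming lower bounds \cite{Guha09}, and it contains the deterministic MapReduce algorithms of \cite{MKC15,CPP19}. The local memory $M_L$ of the corresponding MapReduce algorithm is at least $n/\ell$ and at least the size.

In a \emph{coordinate protocol}, the points are vectors of a fixed normed space known to everyone, and workers see their coordinates. For lower bounds, coordinates are rationals of $O(\log n)$ bits and messages are arbitrary prefix-free bit strings. The \emph{length} is the expected total number of bits, on the worst input.

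Hardness statements need infinite families of parameters. A \emph{regime} is a sequence of parameter tuples, indexed by $\tau=1,2,\dots$ and computable in time polynomial in $\tau$, with $\tau\le k\le n\le\tau^{O(1)}$. An example is $k=\ell=\tau$ and $n=4\tau^3$, with $D$ and $\eps$ fixed. Our reductions sample from distributions with rational probabilities. Approximating these with fair coins changes acceptance probabilities negligibly and keeps the error one-sided.

\section{Tight bounds in doubling metrics}\label{sec:doubling}

We first record the upper bounds (Subsection~\ref{sec:upper}). We then build one family of inputs (Subsection~\ref{sec:family}), from which both lower bounds follow (Subsections~\ref{sec:poly} and~\ref{sec:unbounded}). Throughout, $D$ is an integer and
\[
N_j=\min\{n,\ \ell k2^{jD}\}.
\]

\subsection{Upper bounds}\label{sec:upper}

Let each worker send the first $k2^{jD}$ points chosen by \gmm{}, or all its points if it has fewer. Let $T$ be the union. This is the first round of \cite{CPP19}, with a fixed budget in place of their stopping rule.

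\begin{lemma}\label{lem:upper}
We have $|T|\le N_j$. Running \gmm{} on $T$ gives ratio $2+2^{1-j}$, and solving $k$-center optimally on $T$ gives ratio $1+2^{2-j}$.
\end{lemma}
\begin{proof}
The input is covered by $k2^{jD}$ balls of radius $2^{-j}r^*$. By Lemma~\ref{lem:gmm}, every input point is within $2^{1-j}r^*$ of $T$. By the same lemma, $k$ steps of \gmm{} cover $T$ with radius $2r^*$, which gives the first ratio. Moving each optimal center to its nearest point of $T$ covers $T$ with radius $(1+2^{1-j})r^*$, which gives the second.
\end{proof}

\subsection{A family of hard inputs}\label{sec:family}

Fix $D\ge8$ and $j\ge2$, and put $b=2^D$ and $\delta=2^{2-j}\le1$.

\medskip\noindent{\bf Positions.}
A \emph{position} is a string $x_1\cdots x_j$ over $\{0,\dots,b-1\}$ with $x_1\le b/256$. For distinct positions $x,y$ whose longest common prefix has length $i$, let
\[
\omega(x,y)=
\begin{cases}
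2^{-i} & \text{if } i\le j-2,\\
\delta/2 & \text{if } i=j-1 \text{ and one of } x_j,y_j \text{ is } 0,\\
\delta & \text{otherwise.}
\end{cases}
\]
Positions sharing $j-1$ symbols form a star of diameter $\delta$, and the stars are arranged in an ultrametric with distances between $\delta$ and $1$. Hence $\omega$ is a metric of diameter at most $1$.

A position $x$ is a \emph{site} if $x_{j-1}\ne0$ and $x_j\ne0$. There are at least $b^j/512$ sites. The \emph{hub} of a site is obtained by setting $x_j$ to $0$, and its \emph{twin} $\bar x$ by setting $x_{j-1}$ to $0$. A twin is at distance at least $\delta$ from all sites and hubs. Moreover,
\begin{equation}\label{eq:twin}
\omega(\bar x,y)=\omega(x,y)\qquad\text{for all distinct sites } x,y .
\end{equation}
Indeed, both sides equal $\delta$ if $x$ and $y$ share their first $j-2$ symbols, and otherwise the common prefix is unchanged. From now on we use only the first
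\[
\lambda=\min\{b^j/512,\ \lfloor n/(2\ell k)\rfloor\}
\]
sites, with their hubs and twins.

\medskip\noindent{\bf Points.}
Let $H$ be a grid graph with $M\le k$ vertices, and let $K$ be an integer with $k/2\le K\le k$. The input is divided into \emph{blocks} $0,\dots,K$. One block, chosen uniformly from $1,\dots,K$, is \emph{active} and has a \emph{cell} for each vertex of $H$. Each of the other $K$ blocks is a single cell.

Workers $1,\dots,\ell-1$ are \emph{ordinary}, and so are their points. Each ordinary worker $w$ is assigned an independent uniform vertex $f(w)$ of $H$. In each of the blocks $1,\dots,K$ it holds one point at each of the $\lambda$ sites, and in the active block these points lie in cell $f(w)$. The identifier of such a point depends only on its worker, block and site. Worker $\ell$ holds a point at every hub of every cell of blocks $1,\dots,K$. So far each worker has fewer than $2k\lambda\le n/\ell$ points. We fill it up with coinciding points in block $0$.

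Each cell of the active block has a prescribed \emph{offset}, either $0$ or $\delta$, which its points inherit. In each such cell, at most one ordinary point may then be made \emph{exceptional}. An exceptional point moves from its site to the twin of that site, and takes the other offset value. We write $\beta(x)$ for the offset of a point $x$.

\medskip\noindent{\bf Distances.}
Points of the same cell are at the $\omega$-distance of their positions. For points $x,y$ in distinct cells $v,v'$ of the active block,
\[
\dist(x,y)=\|v-v'\|_1+\beta(x)+\beta(y).
\]
Points in distinct blocks $a,a'$ are at distance $L|a-a'|$, where $L$ is $4$ plus twice the $\ell_1$-diameter of $H$. Thus $L\ge4$, and every block has diameter at most $L/2$.

\begin{lemma}\label{lem:metric}
Every such input is a metric space of doubling dimension at most $D$.
\end{lemma}
\begin{proof}
The triangle inequality is immediate for three points in one cell, in three cells of the active block, or in three blocks. If $x,y$ share a block and $z$ does not, then $\dist(x,y)\le\dist(x,z)=\dist(y,z)$. In the remaining case, $x,y$ share a cell and $z$ is in another cell of the active block. Then $\dist(x,y)\le1\le\dist(x,z)$, and
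\[
|\dist(x,z)-\dist(y,z)|=|\beta(x)-\beta(y)|\le\dist(x,y),
\]
because the offsets differ only when one of the two points is at a twin and the other is not.

For the doubling property, observe that for $1\le i\le j-1$ the points of a cell with a given prefix of length $i$ lie within $2^{-i}$ of one of them. For $i\le j-2$ their diameter is at most $2^{-i}$. For $i=j-1$ they either consist of one exceptional point or include a hub. Now consider a ball of radius $r$.
\begin{itemize}
\item If $r<\delta$, it lies in one star, which has at most $b$ positions.
\item If $\delta\le r<1$, choose $i\in\{1,\dots,j-2\}$ with $2^{-i}\le r<2^{1-i}$. The points of the ball share a cell and a prefix of length $i$. Splitting on the next symbol gives at most $b$ balls of radius $2^{-i-1}\le r/2$.
\item If $1\le r<\min\{8,L\}$, the ball meets at most $113$ cells, the number of lattice points of $\ell_1$-norm at most $7$. Splitting on the first symbol covers each cell by $b/256+1\le b/128$ balls of radius $1/2$.
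\item If $8\le r<L$, the ball lies in one block. An $\ell_1$-ball of radius $r$ in the plane splits into $64$ pieces of diameter $r/4$. The cells of one piece together have diameter at most $r/4+2\le r/2$.
\item If $r\ge L$, the ball is an interval of blocks, which splits into four groups of diameter at most $r/2$.
\end{itemize}
In each case, at most $b$ balls of radius $r/2$ centered at input points suffice.
\end{proof}

\begin{lemma}\label{lem:view}
Fix an oracle protocol. The messages of the ordinary workers depend only on the coins. Given the coins, the active block and $f$, the output depends only on which of the sent points are exceptional.
\end{lemma}
\begin{proof}
Two points of an ordinary worker lie either in distinct blocks or in the same cell. By~\eqref{eq:twin}, their distance does not depend on the active block, on $f$, or on the exceptional points. Worker $\ell$ holds no exceptional point, so its view does not depend on them. Finally, given the active block and $f$, the distance between two sent points depends only on whether each is exceptional.
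\end{proof}

Call an outcome of the coins, the active block and $f$ \emph{sparse} if every cell of the active block has at least $100$ ordinary points, of which at most a $1/100$ fraction is sent.

\begin{lemma}\label{lem:sparse}
If the protocol has size at most $2^{-22}N_j$ and $\ell\ge10^7M^2$, then the outcome is sparse with probability at least $0.88$.
\end{lemma}
\begin{proof}
Blocks $1,\dots,K$ contain $(\ell-1)K\lambda\ge\ell k\lambda/4\ge2^{-11}N_j$ ordinary points. In expectation, at most a $2^{-11}$ fraction of them is sent. Let $\phi_w$ be the fraction of its points in the active block that worker $w$ sends. By Lemma~\ref{lem:view}, the set of sent ordinary points is independent of the active block. So by Markov's inequality, the average of the $\phi_w$ is at most $1/200$ with probability at least $0.9$.

Fix coins and an active block for which this holds. For a vertex $v$, let
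\[
A_v=\sum_{w:\,f(w)=v}(1/100-\phi_w).
\]
Over the choice of $f$, this is a sum of independent terms, with mean at least $(\ell-1)/(200M)\ge2$ and variance at most $(\ell-1)/M$. Chebyshev's inequality gives $\Pr[A_v<1]\le400^2M/(\ell-1)$. Hence all $A_v$ are at least $1$, except with probability $0.02$. If $A_v\ge1$, then at least $100$ workers are assigned to $v$, and their average $\phi_w$ is below $1/100$.
\end{proof}

\subsection{Protocols with polynomial time}\label{sec:poly}

We can now prove our main result.

\begin{theorem}\label{thm:poly}
Consider a regime with $8\le D\le n$, $0\le\eps<1$ and $\ell\ge n^{\Omega(1)}$. Let $j=\lceil\log(2/\eps)\rceil$, where $N_j$ is read as $n$ if $\eps=0$. There is a deterministic polynomial-time oracle protocol with ratio $2+\eps$ and size at most $N_j$. Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time oracle protocol with ratio $2+\eps$ has size more than $2^{-22}N_j$ for infinitely many tuples of the regime.
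\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}, or \gmm{} on the whole input if $\eps=0$. For the lower bound we may replace $\eps=0$ by $1/n$. Then $j\ge2$ and $\eps<\delta$. Suppose that a polynomial-time protocol has ratio $2+\eps$ and size at most $2^{-22}N_j$ for all but finitely many tuples. We show that grid domination is in RP.

Given $(G,\kappa)$ with $m$ vertices, let $H$ consist of $R=2m^2$ copies of $G$, so that $M=2m^3$ and $t=0$. Pick a tuple of the regime with $k,\ell\ge m^7$ and $n\le m^{O(1)}$, and let $K=k-R\kappa-R/2$. Build the input of Subsection~\ref{sec:family}, giving every cell offset $0$. Independently for each cell of the active block that has ordinary points, with probability $p=1/(4m)$, make one of them exceptional, chosen uniformly. Run the protocol, let $Y$ be the set of vertices whose cells contain an output point, and accept if $Y$ is a certificate. All this takes polynomial time. By Lemma~\ref{lem:cert}, we never accept when $\dom(G)>\kappa$.

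Assume that $\dom(G)\le\kappa$, and consider the following events.
\begin{enumerate}
\item[(i)] The output has radius at most $(2+\eps)r^*$.
\item[(ii)] There are at most $R/2$ exceptional points.
\item[(iii)] Either $|U(Y)|<R/2$, or some cell of $U(Y)$ has an exceptional point.
\end{enumerate}
Together they imply acceptance. To see this, take one point of each inactive block, a hub in each cell of a minimum dominating set of $H$, and all exceptional points. By (ii) these are at most $k$ centers, and they show that $r^*\le1$. By (i), the output has radius less than $2+\delta\le3$. It therefore meets all $K$ inactive blocks, so $|Y|\le R\kappa+R/2$. An exceptional point in a cell of $U(Y)$ would be at distance at least $2+\delta$ from the output. So there is none, and (iii) gives $|U(Y)|<R/2$.

Event (i) has probability at least $2/3$, since the input is admissible by Lemma~\ref{lem:metric}. The number of exceptional points has mean and variance at most $pM=R/4$, so (ii) fails with probability at most $4/R$.

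For (iii), fix a sparse outcome and condition on which sent points are exceptional. By Lemma~\ref{lem:view}, this determines $Y$. The conditioning acts on each cell separately, so the cells remain independent. Consider a cell in which no sent point is exceptional, and let $\phi\le1/100$ be the fraction of its ordinary points that is sent. It has an exceptional point with conditional probability
\[
\frac{p(1-\phi)}{1-p\phi}\ge\frac p2 .
\]
Every other cell certainly has one. So (iii) fails with conditional probability at most $(1-p/2)^{R/2}\le e^{-m/8}$.

By Lemma~\ref{lem:sparse}, we accept with probability at least $2/3-0.12-4/R-e^{-m/8}$, which exceeds $1/2$ for large $m$.
\end{proof}

Since $M_L$ is at least $n/\ell$ and at least the size, we obtain:

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:poly}, and unless $\mathrm{NP}=\mathrm{RP}$, ratio $2+\eps$ in polynomial time requires $M_L=\Omega(\min\{n,\sqrt{nk2^{jD}}\})$ for infinitely many tuples. If $\ell=\Theta(\sqrt{n/k})$, it requires $M_L=\Omega(\min\{n,\sqrt{nk}\,2^{jD}\})$.
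\end{corollary}

These two bounds correspond to the two settings of $\ell$ in \cite{CPP19}, with and without knowledge of $D$.

\medskip\noindent{\bf Remark.}
If every point is repeated $z+1$ times on its worker, discarding $z$ outliers changes no radius. So the lower bound also holds for $k$-center with $z\le n^{O(1)}$ outliers, on inputs of $(z+1)n$ points. The best sequential ratio for that problem is also $2$ \cite{CGK16}.

\subsection{Protocols with unbounded time}\label{sec:unbounded}

Against unbounded time we use exceptional points in two ways: to hide distant points, as before, and to hide good centers.

\begin{theorem}\label{thm:unbounded}
Let $D\ge8$, $0<\eps<2$ and $j=\lceil\log(4/\eps)\rceil$, and let $k$ and $\ell$ exceed a suitable absolute constant. There is a deterministic oracle protocol with ratio $1+\eps$ and size at most $N_j$. Every oracle protocol with ratio $1+\eps$ has size more than $2^{-22}N_j$.
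\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, note that $j\ge2$ and $\eps<2\delta$. Let $H$ consist of $12$ straight paths on three vertices, at mutual distance at least $3$, and let $K=k-14$. Give offset $\delta$ to the middle cell of each path and offset $0$ to the end cells. Pick a path $P$ uniformly at random. Make a uniformly chosen ordinary point exceptional in each of the $12$ middle cells and in both end cells of $P$, whenever the cell has ordinary points.

Suppose that the size is at most $2^{-22}N_j$, and fix a sparse outcome. The exceptional points of the middle cells have offset $0$. Hence the $14$ exceptional points, together with one point of each inactive block, show that $r^*\le1$.

Let $X$ be the output for this outcome when no point is exceptional. It does not depend on $P$ or on the exceptional points. With probability at least $0.86$ no exceptional point is sent, and then the actual output is $X$, by Lemma~\ref{lem:view}.

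We bound the probability that $X$ has radius less than $1+2\delta\le3$. For this, $X$ must meet every inactive block and every path, so at most two paths contain several points of $X$. The path $P$ is one of them with probability at most $1/6$. Otherwise $P$ contains a single point $x$ of $X$, which is the exceptional point of the middle cell with probability at most $1/100$. If $x$ is any other point of the middle cell, it is at distance $1+2\delta$ from the exceptional points at the ends. If $x$ is in an end cell, it is at distance at least $2+\delta\ge1+2\delta$ from the exceptional point at the other end.

By Lemma~\ref{lem:sparse}, the protocol succeeds with probability at most $0.12+0.14+1/6+0.01<2/3$.
\end{proof}

\section{Trading time for space in normed spaces}\label{sec:normed}

Theorem~\ref{thm:poly} holds for each fixed $\eps$, so no running time of the form $F(\eps,D)\,\mathrm{poly}(n)$ can evade it. With coordinates, such a running time does help (Subsection~\ref{sec:alg}), but $F$ must be exponential in a power of $1/\eps$ for some norms (Subsection~\ref{sec:bits}). Constants in this section depend on the normed space.

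\subsection{An algorithm with smaller coresets}\label{sec:alg}

Fix a norm on $\R^d$, scaled so that $\|x\|_\infty\le\|x\|$, and count arithmetic operations and distance evaluations at unit cost. Let $0<\eps\le1/4$, and let $\sigma\ge1$ be an integer. We adapt the shifting technique of Hochbaum and Maass \cite{HM85}. The workers send fine coresets only near the walls of a random grid. The coordinator works greedily near the walls, which costs no extra centers, and by exhaustive search between them.

The shared coins give a uniform $\theta\in\{0,\dots,\sigma-1\}$. For a power of two $\rho$, the \emph{walls} at scale $\rho$ are the hyperplanes on which some coordinate lies in $\rho(\theta+\sigma\Z)$. Let $g_\rho(x)$ be the $\ell_\infty$-distance from $x$ to the walls. Then $|g_\rho(x)-g_\rho(y)|\le\|x-y\|$.

In the first round, worker $i$ runs \gmm{} on its points. Let $r_i$ be the radius after $k$ steps, and let $T_i(s)$ be the shortest prefix of the \gmm{} order with at least $k$ points and radius at most $s$. The worker sends $r_i$ and $T_i(r_i/8)$. For every power of two $\rho$ with $r_i/2\le\rho<r_i/(4\eps)$, it also sends the points $x\in T_i(\eps\rho/2)$ with $g_\rho(x)\le5\rho$. For larger $\rho$, all of $T_i(\eps\rho/2)$ has been sent already.

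In the second round, let $T$ be the set of points received, and let $r_T$ be the radius on $T$ after $k$ steps of \gmm{}. Put $r_0=\frac12\max\{r_T,r_1,\dots,r_\ell\}$. Lemma~\ref{lem:gmm} and the triangle inequality give $r_0\le r^*\le3r_0$. If $r_0=0$, those $k$ points are optimal. Otherwise the coordinator tries $r=r_0,(1+\eps)r_0,(1+\eps)^2r_0,\dots$ in turn. For each $r$, it takes the power of two $\rho\in[r,2r)$ and computes:
\begin{enumerate}
\item a maximal subset $I$ of $\{x\in T: g_\rho(x)\le3r/2\}$ with pairwise distances above $2r$;
\item the set $T'$ of points of $T$ that are not within $2r$ of a point of $I$;
\item a maximal subset $Q$ of $T$ with pairwise distances above $r/4$;
\item a smallest $J\subseteq Q$ such that all of $T'$ is within $3r/2$ of $J$.
\end{enumerate}
It returns $I\cup J$ as soon as $|I|+|J|\le k$.

\begin{lemma}\label{lem:guess}
For every $r\ge r_0$, the set $I\cup J$ has radius at most $(2+\eps)r$ on $S$. If $r\ge r^*$, then $|I|+|J|\le k$.
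\end{lemma}
\begin{proof}
Let $s$ be a point of worker $i$, and let $x$ be its nearest point in $T$. Then $\|s-x\|\le r_i/8\le r/4$. If $x\in T'$, then $s$ is within $7r/4$ of $J$. Otherwise $x$ is within $2r$ of $I$, so $g_\rho(s)\le r/4+2r+3r/2<4r$. Some $y\in T_i(\eps\rho/2)$ has $\|s-y\|\le\eps r$. Since $g_\rho(y)\le5\rho$ and $\rho\ge r_i/2$, this point was sent. Hence $\|s-x\|\le\eps r$, and $s$ is within $(2+\eps)r$ of $I$.

If $r\ge r^*$, the clusters of an optimal solution have diameter at most $2r$. So the points of $I$ lie in distinct clusters, and these clusters miss $T'$. The other optimal centers, at most $k-|I|$ of them, cover $T'$ with radius $r$. Each is within $r/4+r/4$ of a point of $Q$, so $|J|\le k-|I|$.
\end{proof}

\begin{theorem}\label{thm:alg}
In a fixed $d$-dimensional normed space, for every $0<\eps\le1$ and integer $\sigma\ge1$, there is a coordinate protocol that always returns a $(2+\eps)$-approximation and runs in time $2^{O(\sigma^d)}\mathrm{poly}(n/\eps)$. Each worker sends one distance and, in expectation, $O(k+k\eps^{-d}/\sigma)$ points.
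\end{theorem}
\begin{proof}
By Lemma~\ref{lem:guess}, the search stops after $O(1/\eps)$ trials, with radius at most $(2+\eps)(1+\eps)r^*\le(2+4\eps)r^*$. Using $\eps/4$ in place of $\eps$ gives the ratio.

If $T_i(s)$ has more than $k$ points, they are pairwise more than $s$ apart and lie in $k$ balls of radius $r_i$. So $|T_i(s)|=O(k(1+r_i/s)^d)$, by comparing volumes. A fixed point has $g_\rho(x)\le5\rho$ with probability at most $11d/\sigma$. Thus scale $\rho$ contributes $O(k(r_i/(\eps\rho))^d/\sigma)$ points in expectation. Summing over $\rho\ge r_i/2$, and adding $O(k)$ for $T_i(r_i/8)$, gives the size bound.

Only Step~4 takes more than polynomial time. The walls cut the space into cubes of side $\sigma\rho$. By the maximality of $I$, every $x\in T'$ has $g_\rho(x)>3r/2$, so it can be covered only from its own cube. Hence Step~4 can be solved separately in each cube that meets $T'$. A cube contains $O(\sigma^d)$ points of $Q$, and we try all their subsets.
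\end{proof}

Choosing $\sigma=\lceil\eps^{-d}\rceil$ gives:

\begin{corollary}\label{cor:alg}
In a fixed $d$-dimensional normed space, ratio $2+\eps$ is achievable in time $2^{O(\eps^{-d^2})}\mathrm{poly}(n)$ with $O(k)$ expected points per worker, independently of $\eps$.
\end{corollary}

\subsection{A lower bound for arbitrary messages}\label{sec:bits}

Fix $h\ge2$. Let $E_h$ be the space $\R^2\times(\R^h)^8$ with the norm
\[
\|(v,x_0,\dots,x_7)\|=\max\{\|v\|_1,\|x_0\|_2,\dots,\|x_7\|_2\}.
\]
We follow the plan of Theorem~\ref{thm:poly}, but now hide each exceptional point on a sphere, in a direction that its worker does not know. Encoding bits by points of a sphere is familiar from streaming lower bounds for extent problems \cite{AS15}.

For an integer $q\ge1$, let $\delta=1/(12q^2)$. Map each $g\in(\Z/q)^{h-1}$ with $\|g\|_2\le1$ to the rational unit vector $(2g,1-\|g\|_2^2)/(1+\|g\|_2^2)$. The images of $g$ and $g'$ are at distance
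\[
\frac{2\|g-g'\|_2}{\sqrt{(1+\|g\|_2^2)(1+\|g'\|_2^2)}}\ge\|g-g'\|_2 .
\]
We obtain a set $C_q$ of $\Omega(q^{h-1})$ unit vectors, and at least three, with pairwise inner products at most $1-1/(2q^2)=1-6\delta$.

Give the lattice point $v=(v_1,v_2)$ the \emph{color} $\chi(v)=(v_1+3v_2)\bmod8$. Adjacent points have colors of opposite parity. Points at $\ell_1$-distance $2$ have distinct colors of equal parity. Choose directions $u_0,\dots,u_7\in C_q$. For $x\in\{0\}\cup\frac12C_q$, define $P(v,x)=(v,x_0,\dots,x_7)$ by
\[
x_c=
\begin{cases}
x & \text{if } c=\chi(v),\\
-(1/2+\delta)\,u_c & \text{if } c-\chi(v) \text{ is odd},\\
-(3/2+\delta)\,u_c & \text{otherwise.}
\end{cases}
\]
We say that $P(v,x)$ lies \emph{over} $v$. The \emph{hub} of $v$ is $P(v,0)$, and the \emph{exceptional point} of $v$ is $P(v,u_{\chi(v)}/2)$.

\begin{lemma}\label{lem:geom}
If $\|v-v'\|_1\le1$, every nonexceptional point over $v$ is within distance $1$ of the hub of $v'$. If $\|v-v'\|_1\ge2$, the exceptional point of $v$ is at distance at least $2+\delta$ from every point over $v'$.
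\end{lemma}
\begin{proof}
Let $c=\chi(v)$. The first claim is clear for $v=v'$, so let $v$ and $v'$ be adjacent. The two points differ by $1/2+\delta$ in component $\chi(v')$, and by $1$ in every component other than $c$ and $\chi(v')$. In component $c$ they differ by $1/2+\delta$ if $x=0$. If $x=u/2$ with $u\ne u_c$, the squared difference there is
\[
\tfrac14+(\tfrac12+\delta)^2+(\tfrac12+\delta)\langle u,u_c\rangle\le(1+\delta)^2-3\delta\le1 .
\]
The second claim is clear if $\|v-v'\|_1\ge3$. If $\|v-v'\|_1=2$, the two points have $u_c/2$ and $-(3/2+\delta)u_c$ in component $c$.
\end{proof}

\noindent{\bf The input distribution.}
Let $(G,\kappa)$ be an instance of grid domination with $m$ vertices. Suppose that
\begin{equation}\label{eq:par}
k\ge m^3,\qquad \ell\ge8,\qquad 2\le\lambda\le|C_q|,\qquad n\ge2\ell k\lambda,\qquad q\le n,
\end{equation}
and fix $C\subseteq C_q$ of size $\lambda$. Let $R=2\lfloor k/(4m)\rfloor\ge k/(4m)$ and $t=k-R\kappa-R/2\ge k/4$. Let $H$ consist of $R$ copies of $G$ and $t$ isolated vertices, placed so that all colors occur. It has $M\le2k$ vertices. Put $p=R/(4M)$.

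Assign colors to the workers, with at least $\lfloor\ell/8\rfloor\ge\ell/16$ workers of each color. Independently for each color $c$, make the following random choices.
\begin{enumerate}
\item Choose $u_c$ uniformly in $C$, and a uniform worker $w_c$ of color $c$.
\item Choose $e_{w_c}$ uniformly in $C\setminus\{u_c\}$. For every other worker $w$ of color $c$, let $e_w=u_c$.
\item For each worker $w$ and vertex $v$ of color $c$, and each $u\in C$, draw a bit $B_w(v,u)$. It is $0$ if $u=e_w$, and otherwise it is $1$ with probability $p$, independently.
\end{enumerate}
For each such pair $(v,u)$, worker $w$ holds, under a fixed identifier, the point $P(v,u/2)$ if $B_w(v,u)=1$, and the hub of $v$ otherwise. We fill it up to $n/\ell$ points with copies of a fixed hub of its color. The hub of every vertex is present, because of the entries with $u=e_w$.

The input of a worker $w$ of color $c$ is a function of $B_w$ and of the directions of the \emph{other} colors. The exceptional point of a vertex $v$ of color $c$ is present exactly when the bit $\xi_v=B_{w_c}(v,u_c)$ equals $1$.

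Fix a protocol of length $s$, and let $\Pi=(\Pi_0,\dots,\Pi_7)$ be the messages of $w_0,\dots,w_7$. Let $Z$ consist of the coins and all the choices above, except the eight arrays $B_{w_c}$. The output is a function of $(Z,\Pi)$. Given $Z$, the bits $\xi_v$ are independent, each with mean $p$. The next lemma adapts the standard information argument for the index problem.

\begin{lemma}\label{lem:info}
The mutual information between $\xi$ and $(Z,\Pi)$ is at most $32s/(\ell\lambda)$.
\end{lemma}
\begin{proof}
Let $\xi^c$ be the part of $\xi$ of color $c$. The vector $\xi$ is independent of $Z$, and the eight pairs $(\xi^c,\Pi_c)$ are independent given $Z$. So the mutual information equals $\sum_c \mathrm{I}(\xi^c;\Pi_c\mid Z)$.

Let $Z_c$ consist of the coins, $w_c$, $e_{w_c}$, and the directions of the other colors. The law of $(B_{w_c},\Pi_c)$ given $Z$ depends only on $Z_c$. Given $Z_c$, the direction $u_c$ is uniform among $\lambda-1$ values, and the columns $B_{w_c}(\cdot,u)$ are independent. Therefore
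\[
\mathrm{I}(\xi^c;\Pi_c\mid Z)
=\frac1{\lambda-1}\sum_{u\in C}\mathrm{I}\bigl(B_{w_c}(\cdot,u);\Pi_c\mid Z_c\bigr)
\le\frac{\mathrm{H}(\Pi_c\mid Z_c)}{\lambda-1}
\le\frac{2\,\mathbb{E}|\Pi_c|}{\lambda},
\]
where the column $e_{w_c}$ contributes zero to the sum.

For a worker $w$ of color $c$, the value $e_w$ is uniform in $C$ and independent of the other colors, whichever worker is $w_c$. So the law of the input of $w$ does not depend on $w_c$. It follows that $\mathbb{E}|\Pi_c|$ is the average expected message length among workers of color $c$. Hence $\sum_c\mathbb{E}|\Pi_c|\le16s/\ell$.
\end{proof}

\begin{lemma}\label{lem:red}
Assume~\eqref{eq:par}, $\eps<\delta$, and that $m$ is large. Suppose that a protocol in $E_h$ has ratio $2+\eps$ and length $s\le\ell k\lambda/m^3$. Then one run of the protocol and $\mathrm{poly}(n)$ further time decide whether $\dom(G)\le\kappa$, with one-sided error at most $1/2$.
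\end{lemma}
\begin{proof}
Sample the input and run the protocol. Let $Y$ be the set of vertices over which the output points lie, and accept if $Y$ is a certificate. By Lemma~\ref{lem:cert}, it suffices to consider the case $\dom(G)\le\kappa$. Note that $|Y|\le k=R\kappa+t+R/2$.

By Chebyshev's inequality, at most $R/2$ exceptional points are present, except with probability $4/R$. In that case, these points and the hubs of a minimum dominating set show that $r^*\le1$, by Lemma~\ref{lem:geom}. If the protocol also succeeds, its radius is below $2+\delta$, and the same lemma gives $\xi_v=0$ for all $v\in U(Y)$.

Let $F$ be the event that $|U(Y)|\ge R/2$ and $\xi$ vanishes on $U(Y)$. We have shown that we accept with probability at least $2/3-4/R-\Pr[F]$. If $\xi$ were independent of $(Z,\Pi)$, the probability of $F$ would be at most
\[
(1-p)^{R/2}\le2^{-R^2/(8M)}\le2^{-k/(256m^2)} .
\]
Mutual information is the relative entropy between the joint law and the product law. Applying the data processing inequality to the indicator of $F$, and then Lemma~\ref{lem:info}, we get
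\[
\Pr[F]\cdot\frac{k}{256m^2}-1\le\mathrm{I}(\xi;Z,\Pi)\le\frac{32k}{m^3}.
\]
Since $k\ge m^3$, this gives $\Pr[F]=O(1/m)$.
\end{proof}

The randomized Exponential Time Hypothesis (ETH) states that no bounded-error algorithm solves 3-SAT on $N$ variables in time $2^{o(N)}$ (cf.\ \cite{IP01}). Since grid domination is NP-hard, the hypothesis gives a constant $a_0\in(0,1/2]$ for which it has no bounded-error algorithm with time $2^{O(m^{a_0})}$.

\begin{theorem}\label{thm:normed}
Fix $h\ge2$, and consider coordinate protocols in $E_h$.
\begin{enumerate}
\item[(a)] Fix $0<\eta\le1$ and a regime with $\ell\ge8$ and $0\le\eps<1/12$. Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time protocol with ratio $2+\eps$ has length more than
\[
k^{-\eta}\min\{n,\ \ell k\,\eps^{-(h-1)/2}\}
\]
for infinitely many tuples. For $\eps=0$ the minimum is read as $n$.
\item[(b)] Under the randomized ETH there is a constant $a>0$, independent of $h$, such that no protocol has ratio $2+\eps$, length $O(\ell k\,\eps^{-ah}\log n)$ and time $2^{O(\eps^{-ah})}\mathrm{poly}(n)$ for all parameter values.
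\end{enumerate}
\end{theorem}
\begin{proof}
(a) Replacing $\eps$ by $\max\{\eps,n^{-2}\}$ does not change the minimum. Suppose that the length is at most the stated bound for all but finitely many tuples. Given an instance with $m$ vertices, pick a tuple with $k\ge m^{4/\eta}$ and $n\le m^{O(1)}$. Let $q$ be the largest integer with $12q^2\eps<1$, and let $\lambda=\min\{|C_q|,\lfloor n/(2\ell k)\rfloor\}$. Then~\eqref{eq:par} holds and $q=\Omega(\eps^{-1/2})$. So the length is $O(k^{-\eta}\ell k\lambda)$, which is at most $\ell k\lambda/m^3$ for large $m$. Lemma~\ref{lem:red} puts grid domination in RP.

(b) Let $a=a_0/20$. Given an instance with $m$ vertices, take
\[
q=\lceil m^{5/(h-1)}\rceil,\quad \eps=1/(13q^2),\quad \lambda=m^4,\quad k=m^3,\quad \ell=8,\quad n=2\ell k\lambda .
\]
Since $|C_q|=\Omega(m^5)$, condition~\eqref{eq:par} holds for large $m$. Also $\eps^{-ah}=O(m^{10ah/(h-1)})=O(m^{a_0})$. So the length is $O(\ell k\sqrt m\log m)$, which is at most $\ell k\lambda/m^3$ for large $m$. Lemma~\ref{lem:red} then solves grid domination in time $2^{O(m^{a_0})}$, a contradiction.
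\end{proof}

Taking $h=2$ and $\eps=0$, and comparing with Lemma~\ref{lem:upper} for $j=2$, we obtain:

\begin{corollary}
In the $18$-dimensional space $E_2$, ratio $2$ is achievable with $O(\ell k\log n)$ bits in exponential time. In every regime with $\ell\ge8$, and for every fixed $\eta>0$, it is not achievable with $n^{1-\eta}$ bits in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

With oracle access and arbitrary partitions, and in the parameter range of Theorem~\ref{thm:poly}, applying \gmm{} twice is an optimal polynomial-time protocol for every ratio between $2$ and $3$, up to an absolute factor in size, unless $\mathrm{NP}=\mathrm{RP}$. We made no effort to optimize that factor. In normed spaces the dependence on $\eps$ can be moved from the size to the running time, but for some norms it cannot be removed from both.

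Our lower bounds do not cover random partitions, or algorithms that replicate points among workers, and the norm in Theorem~\ref{thm:normed} is not Euclidean. It also remains to close the gap between the exponents $\eps^{-\Omega(d)}$ and $\eps^{-d^2}$ in Theorem~\ref{thm:normed}(b) and Corollary~\ref{cor:alg}.

\end{document}
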